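\documentclass{article}
\usepackage{geometry,amssymb,bm,booktabs,graphicx,float}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{amsthm,amsmath}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\Crefname{subsection}{Section}{Sections}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\arsinh}{arcsinh}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\Ee}{\mathbb E}
\newcommand{\Prr}{\mathbb P}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\Ls}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
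\newcommand{\eps}{\varepsilon}
\newcommand{\brho}{\bm\rho}
\newcommand{\rs}{\bm\rho_\star}
\newcommand{\rb}{\overline{\bm\rho}}
\newcommand{\rh}{\widehat{\bm\rho}}
\newcommand{\bom}{\bm\omega}
\newcommand{\bPsi}{\bm\Psi}
\newcommand{\bpi}{\bm\pi}
\newcommand{\bD}{\bm D}\newcommand{\bE}{\bm E}\newcommand{\bF}{\bm F}
\newcommand{\bI}{\bm I}\newcommand{\bP}{\bm P}\newcommand{\bR}{\bm R}
\newcommand{\bS}{\bm S}\newcommand{\bU}{\bm U}\newcommand{\bV}{\bm V}
\newcommand{\bW}{\bm W}\newcommand{\bX}{\bm X}\newcommand{\bZ}{\bm Z}
\newcommand{\bu}{\bm u}

\title{Sample-Optimal Tomography from Quantized Pauli Responses:\\
Coherent Quantization and Batch Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Huang and You recover a rank-$r$ state in dimension $d$ from finite-bit averages of Pauli outcomes, spending a new batch of copies on every setting. We ask what happens if the quantizer is applied before the measurement, so that only the retained bits are extracted, and the batch is then used again. We show that the number of copies needed for trace-norm error $\eps$ drops from order $r^2d^2/\eps^2$ to $\cO(rd/\eps^2)$. This is optimal among all quantum measurements, with no logarithmic loss. The settings are random and nonadaptive, the quantizer is a smoothed hyperbolic quantizer, and the decoder is still rank-constrained least squares. A one-bit variant needs only $\tO(rd)$ settings and $\tO(rd)$ stored bits, whatever the spectrum. Finally, a multiscale decoder for one-bit responses attains the minimax squared Frobenius error $\cO(d/N)$ from $N$ copies of an arbitrary state.
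\end{abstract}

\section{Introduction}\label{sec:intro}

A density matrix of rank $r$ on $n$ qubits, with $d=2^n$, is stably determined by $\tO(rd)$ random Pauli expectation values \cite{gross,liu,flammia}. Each value is usually estimated by averaging the outcomes obtained on a batch of copies. Cai, Huang and You \cite{chy} showed that a few bits of each average are enough. Their mean-preserving quantizer HyperQuant, followed by rank-constrained least squares, is as accurate in order as the unquantized procedure.

The number of copies, however, remains large. Trace-norm error $\eps$ requires order $r^2d^2/\eps^2$ copies in this measurement model, even without quantization \cite{flammia,kx,xia}. General single-copy measurements need $\Theta(r^2d/\eps^2)$ copies \cite{guta,nz}, and unrestricted joint measurements need $\Theta(rd/\eps^2)$ \cite{ow,haah,ssw}. The last rate has been attained through the Schur transform \cite{ow}, random purification \cite{pstw}, and a specially designed Gaussian joint measurement \cite{nz}.

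The finite-bit model suggests a way to close this gap. It measures every copy in a batch and then discards almost everything that was learned. The same response can instead be produced by a measurement that reveals only the quantizer output, and such a measurement does much less damage. This raises the question of \textit{how many copies are needed if the discarded information is never extracted and one batch answers every setting}. We prove that the answer is the unrestricted optimum $\Theta(rd/\eps^2)$.

The difficulty is that a reused batch does not stay close to its initial state. Its copies become entangled, and the responses are dependent and biased. We show that mean preservation survives in a conditional form: each response is unbiased for a random one-copy state that drifts away from the target. The drift is controlled by the Hellinger smoothness of the quantizer, and least squares tolerates it in trace norm.

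Reusing an ensemble through weak measurements is an established idea. Silberfarb, Jessen and Deutsch \cite{sjd} reconstruct a state from one continuous record when backaction is negligible, and Cook, Riofr\'io and Deutsch \cite{cook} study strong backaction for qubits. Shojaee et al.\ \cite{shojaee} prove that isotropic weak measurements converge to the optimal measurement for pure qubit states. Aaronson and Rothblum \cite{ar} show that adding noise to a batch average makes its measurement gentle. The closest finite-sample result is due to Sinha \cite{sinha}, who estimates $M$ observables to accuracy $\alpha$ by sequential noisy measurements of one batch of $\tO(\sqrt M/\alpha^2)$ copies. An online version, based on a measure of damage related to the per-copy fidelity used below, appears in \cite{copw}. Taking $M=\tO(rd)$ and $\alpha\asymp\eps/\sqrt{rd}$ in these results gives tomography from $\tO((rd)^{3/2}/\eps^2)$ copies. For pure states, measurements in Pauli bases that keep all $n$ outcome bits are optimal up to logarithms \cite{grewal}. To our knowledge, the optimal rate had not been obtained from measurements of Pauli batch averages in general dimension. \Cref{tab:intro} collects the relevant bounds.

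\begin{table}[H]
\centering
\caption{Resources sufficient for trace-norm error $\eps$ at rank $r$. Here $\beta\le1$ is a known upper bound on the purity, and $B$ counts the response bits passed to the decoder.}
\label{tab:intro}
\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{%
\begin{tabular}{l|cccc}
\toprule
Method & measurement & Pauli settings $M$ & copies $N$ & bits $B$\\
\midrule
HyperQuant LS \cite{chy} & Pauli, new batch per setting & $\tO(rd/\eps)$ & $\tO(r^2d^2/\eps^2)$ & $\tO(rd/\eps)$\\
Projected LS \cite{guta} & general, single copy & -- & $\cO(r^2d/\eps^2)$ & --\\
Sinha \cite{sinha} with LS & Pauli, reused batch & $\tO(rd)$ & $\tO((rd)^{3/2}/\eps^2)$ & $\tO(rd)$\\
Joint schemes \cite{ow,pstw,nz} & general, joint & -- & $\cO(rd/\eps^2)$ & --\\
\midrule
\Cref{thm:single} & Pauli, reused batch, one pass & $\tO(\beta r^2d)$ & $\cO(rd/\eps^2)$ & $\tO(\beta r^2d)$\\
\Cref{thm:revisit} & Pauli, reused batch, settings revisited & $\tO(rd)$ & $\cO(rd/\eps^2)$ & $\tO(rd)$\\
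\bottomrule
\end{tabular}}
\end{table}

\subsection{Main contributions}
\begin{enumerate}[(i)]
\item We introduce \textit{SplineQuant}, a mean-preserving hyperbolic quantizer that is smooth enough to be measured repeatedly on one batch. We bound the resulting drift for every smooth mean-preserving quantizer. See \Cref{sec:model}.

\item We prove that the least-squares estimator of \cite{chy}, applied to these responses, has mean squared trace-norm error $\cO(rd/N)$. One pass through the settings, with $\cO(\log d+1/\eps)$ levels per response, is enough. If settings are revisited, $\tO(rd)$ settings and stored bits suffice for every spectrum. See \Cref{sec:ls}.

\item We give a multiscale decoder for one-bit responses with mean squared Frobenius error $\cO(d/N)$ on all states. It needs no knowledge of the rank and is optimal in trace norm for all ranks at once. The corresponding bound in \cite{chy} is of order $rd^2\log d/N$. See \Cref{sec:ms}.
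\end{enumerate}

\paragraph{Notation}
We write $\D_r$ for the $d\times d$ density matrices of rank at most $r$, so that $\D_d$ contains all states, and we assume $d=2^n\ge2$. The operator, Frobenius and trace norms are $\norm\cdot_\op$, $\norm\cdot_\F$ and $\norm\cdot_*$. The Euclidean norm of the $s$ largest singular values is $\norm\cdot_{(s)}$. Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order. For Hermitian $\bX$, we write $\{\bX\le a\}$ for the span of the eigenvectors with eigenvalue at most $a$. A Frobenius-nearest point of a set $\mathcal C$ is denoted by $\Pi_{\mathcal C}$. The symbols $\lesssim$ and $\cO$ hide absolute constants, and $\tO$ also hides logarithmic factors. For $\bP$ uniform on the $d^2$ Pauli observables, we use the identities
\begin{equation}\label{eq:pauli}
d\,\Ee[\Tr(\bP\bX)\bP]=\bX,\qquad
\Ee[\bP\bX\bP]=\frac{\Tr\bX}{d}\bI,\qquad
\Ee[\bP\otimes\bP]=\frac{\mathrm{SWAP}}d .
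\end{equation}

\section{Observation Model and Coherent Quantization}\label{sec:model}

We first describe how a quantizer is measured on a batch. We then construct the quantizers and bound the disturbance that they cause.

\subsection{Problem setup}
A $K$-level quantizer $Q$ consists of real levels $q_j$ and probabilities $p_j(x)=\Prr(Q(x)=q_j)$ for $x\in[-1,1]$. Its output takes $b=\lceil\log_2K\rceil$ bits. Following \cite{chy}, we call it \emph{mean-preserving} if $\sum_jq_jp_j(x)=x$ for all $x$. We allow levels outside $[-1,1]$.

A batch of $N$ copies starts in the state $\rs^{\otimes N}$. For a Pauli observable $\bP$, its batch average is the operator $\overline\bP=\frac1N\sum_{i=1}^N\bP^{(i)}$, where $\bP^{(i)}$ acts on copy $i$.

\begin{definition}
The \emph{coherent $Q$-response} at setting $\bP$ is the outcome $q_j$ of the measurement with Kraus operators $\sqrt{p_j(\overline\bP)}$.
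\end{definition}

On a new batch, this response has exactly the law obtained by measuring each copy, averaging and applying $Q$. Only the post-measurement state differs. To implement it, one adds the $N$ Pauli values into a counter of $\lceil\log_2(N+1)\rceil$ qubits and prepares $\sum_j\sqrt{p_j(x)}\,|j\rangle$ controlled on their average $x$. One then uncomputes the counter and measures $j$.

In a \emph{run} of $T$ rounds, settings $\bP_1,\dots,\bP_T$ are drawn independently from a distribution $\mu$ on the Pauli observables. The coherent responses $Y_1,\dots,Y_T$ are measured in this order on the same batch. No measurement depends on an earlier outcome. Our question is the following.

\smallskip\noindent
\emph{How large must a single batch be for its finite-bit Pauli responses to determine the state to a given accuracy?}

\subsection{SplineQuant and drift guarantees}

\begin{definition}
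A quantizer has \emph{sensitivity at most $\Lambda$} if
\[
\sum_j\Bigl(\sqrt{p_j(x)}-\sqrt{p_j(x')}\Bigr)^2\le\Lambda(x-x')^2
\qquad\text{for all }x,x'\in[-1,1].
\]
\end{definition}

HyperQuant has infinite sensitivity, because its rounding probabilities vanish linearly at the levels. We keep its hyperbolic grid and replace linear interpolation by the classical quadratic B-splines \cite{deboor}. For $\nu>0$, $0<\tau\le1$ and $j\in\mathbb Z$, put
\[
t_j=\sqrt\nu\sinh(j\tau),\qquad h_j=t_{j+1}-t_j,\qquad q_j=\tfrac12(t_j+t_{j+1}).
\]
For $x=t_j+uh_j$ with $u\in[0,1]$, \textit{SplineQuant} $Q_{\nu,\tau}$ returns one of three levels, with probabilities
\begin{equation}\label{eq:spline}
p_{j+1}(x)=\frac{h_ju^2}{h_j+h_{j+1}},\qquad
p_{j-1}(x)=\frac{h_j(1-u)^2}{h_j+h_{j-1}},\qquad
p_j=1-p_{j+1}-p_{j-1}.
\end{equation}
We also use the one-bit quantizer $Q^{\rm bit}$, which returns $\pm2$ with probabilities $(2\pm x)/4$.

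\begin{lemma}\label{lem:quant}
Both quantizers are mean-preserving. The sensitivity of $Q^{\rm bit}$ is at most $1/12$. SplineQuant has sensitivity at most $4/(\tau^2\nu)$, uses at most $4+2\tau^{-1}\arsinh(\nu^{-1/2})$ levels, and always satisfies
\begin{equation}\label{eq:round}
|Q_{\nu,\tau}(x)-x|\le7\tau\sqrt{x^2+\nu}.
\end{equation}
\end{lemma}

Let $\brho_t$ be the reduced state of one copy, conditional on the first $t$ settings and responses. Define the random state
\[
\rb=\frac1T\sum_{t=0}^{T-1}\brho_t .
\]
Conditional states of this kind are standard in quantum filtering \cite{wm}. They appear only in the analysis, and no decoder computes them.

\begin{theorem}\label{thm:drift}
Consider a run of $T$ rounds on $N$ copies of $\rs\in\D_r$, using a mean-preserving quantizer of sensitivity at most $\Lambda$. Put $\gamma=T\Lambda/N^2$.
\begin{enumerate}[(i)]
\item Given the earlier rounds and $\bP_t$, the mean of $Y_t$ is $\Tr(\bP_t\brho_{t-1})$.
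\item We have $\Ee\norm{\rb-\rs}_*^2\le4\gamma$ and $\Ee\sum_{j>r}\lambda_j(\rb)\le\gamma$. Moreover, $\Ee\brho_t\succeq(1-\gamma)\rs$ for $t\le T$.
\item If $\mu$ is uniform, then $\rb-\rs=\bF+\bS$ with $\bS\succeq\bm0$, where for every fixed orthogonal projector $\bW$,
\[
\Ee\bS\preceq\frac{4\gamma}d\bI,\qquad
\Ee\norm{\bW\bF\bW}_\F^2\le25\gamma\norm{\rs\bW}_\F^2 .
\]
\end{enumerate}
\end{theorem}

The proofs are in \Cref{sec:pf-quant,sec:pf-drift}.

\begin{remark}
It is observed in \cite[Remark~1]{chy} that a mean-preserving one-bit response is worth a single Pauli shot, however large the batch. Up to a constant, this remains true here. But \Cref{thm:drift} shows that a batch can supply order $\eps^2N^2$ such responses before it drifts by $\eps$. Equating this number with the $r^2d^2/\eps^2$ shots needed by Pauli tomography predicts $N\asymp rd/\eps^2$. The next section proves this prediction.
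\end{remark}

\section{Least-Squares Recovery from One Batch}\label{sec:ls}

Given settings $\bP_1,\dots,\bP_M$ and responses $\widetilde Y_1,\dots,\widetilde Y_M$, we use the loss of \cite{chy},
\[
\Ls(\bX)=\frac d{2M}\sum_{i=1}^M\bigl(\Tr(\bP_i\bX)-\widetilde Y_i\bigr)^2 .
\]
By a \emph{least-squares estimate} $\rh$ we mean either a global minimizer of $\Ls$ on $\D_r$, or the result of $\lceil\log_2N\rceil$ steps of the projected gradient iteration \cite{jmd}
\begin{equation}\label{eq:pgd}
\bX\leftarrow\Pi_{\D_r}\bigl(\bX-\nabla\Ls(\bX)\bigr),
\end{equation}
started anywhere in $\D_r$. The second choice is computable in polynomial time, since $\Pi_{\D_r}$ requires one eigendecomposition and one simplex projection \cite[Section~4.1]{chy}. Neither choice corrects for backaction.

Our first guarantee concerns a single pass, in which each sampled setting is measured once.

\begin{theorem}\label{thm:single}
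There are absolute constants $C_1,C_2$ with the following property. Let $\rs\in\D_r$ satisfy $\Tr(\rs^2)\le\beta\le1$, and let $N\ge rd$ and $M\ge C_1\beta r^2d\log^7d$. Put
\begin{equation}\label{eq:params}
\sigma^2=\frac M{rdN},\qquad \nu=\sigma^2+\frac{\beta\log d}d,\qquad \tau=\frac\sigma{\sqrt\nu}.
\end{equation}
Run $T=M$ rounds on one batch of $N$ copies, with uniform settings and quantizer $Q_{\nu,\tau}$, and set $\widetilde Y_i=Y_i$. There is an event $\mathcal R$, determined by the settings and of probability at least $1-d^{-10}$, such that every least-squares estimate satisfies
\[
\Ee\bigl[\norm{\rh-\rs}_*^2\bigm|\mathcal R\bigr]\le C_2\frac{rd}N .
\]
\end{theorem}

\begin{remark}
\textit{(i) Copies.} By Markov's inequality, $N=\cO(rd/\eps^2)$ copies give $\norm{\rh-\rs}_*\le\eps$ with probability $0.99$. For all sufficiently small $\eps$, every measurement scheme needs $\Omega(rd/\eps^2)$ copies to do this on $\D_r$ \cite{ssw,nz}.

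\textit{(ii) Levels and settings.} Since $\beta\ge1/r\ge1/d$, \Cref{lem:quant} gives
\[
K\lesssim\log d\,\sqrt{1+\beta rN\log d/M}.
\]
For $N\asymp rd/\eps^2$, this is $\cO(\log d+1/\eps)$. The choice $\beta=1$ is always valid. If $\rs$ has rank $r$ and condition number at most $\kappa$, one may take $\beta=\min\{1,\kappa/r\}$, and then $M=\tO(\kappa rd)$ measurements suffice in total.
\end{remark}

The purity enters \Cref{thm:single} because different settings see different stages of the drift. It disappears if the settings are revisited in random order.

\begin{theorem}\label{thm:revisit}
There are absolute constants $C_3,C_4$ with the following property. Let $N\ge rd$, and draw $M\ge C_3rd\log^7d$ uniform settings $\bP_1,\dots,\bP_M$. Run $T=rdN$ rounds on one batch of $N$ copies with quantizer $Q^{\rm bit}$, using in round $t$ the setting with an independent uniform index $i_t\in\{1,\dots,M\}$. Set $\widetilde Y_i=\frac MT\sum_{t:\,i_t=i}Y_t$. With probability at least $1-d^{-10}$ over the $M$ settings, for every $\rs\in\D_r$, every least-squares estimate satisfies
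\[
\Ee\bigl[\norm{\rh-\rs}_*^2\bigm|\bP_1,\dots,\bP_M\bigr]\le C_4\frac{rd}N .
\]
\end{theorem}

\begin{remark}
The decoder in \Cref{thm:revisit} receives $M$ integer counters, so $B=M\lceil\log_2(2T+1)\rceil$. Thus $N=\cO(rd/\eps^2)$, $M=\tO(rd)$ and $B=\tO(rd)$ hold together. The bit budget is optimal up to logarithms, because $\D_r$ contains $e^{\Omega(rd)}$ states at constant mutual trace distance \cite{haah}. The price is a larger number of rounds.
\end{remark}

\Cref{thm:single,thm:revisit} are proved in \Cref{sec:pf-single,sec:pf-revisit}.

\section{Multiscale Recovery in Frobenius Norm}\label{sec:ms}

\subsection{The multiscale decoder}
In Frobenius norm, different parts of the spectrum call for different run lengths. By \Cref{thm:drift}(iii), the main part of the drift is proportional to the eigenvalues, whereas the quantization noise is not. For a batch of $m$ copies, the two errors balance on eigenvalues of size $1/k$ after about $kdm$ one-bit rounds. \Cref{alg:ms} therefore reads large eigenvalues from short initial segments of a run and small eigenvalues from long ones.

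A pilot estimate and a first batch divide the matrix into blocks according to eigenvalue size. A second batch estimates the blocks. The result is the pilot for the next stage, in which the batch size is doubled. The pilot affects only the decoding, so all measurements are fixed in advance. Every projection in the algorithm is a convex program.

\begin{algorithm}[H]
\caption{Multiscale recovery from coherent one-bit responses}\label{alg:ms}
\begin{algorithmic}[1]
\REQUIRE $N$ copies of $\rs$; a constant $c_0\in(0,1)$.
\STATE $\bpi=\bI/d$
\FOR{each power of two $m\in[d/c_0,N/4]$, in increasing order}
\STATE Let $k_*$ be the largest power of two not exceeding $\min\{d,c_0m/d\}$. Below, $k$ ranges over $1,2,4,\dots,k_*$.
\STATE On each of two new batches of $m$ copies, run $k_*dm$ rounds with uniform settings and $Q^{\rm bit}$.
\STATE Form $\bZ_k=\frac1{km}\sum_{t\le kdm}Y_t\bP_t$ from the first run, and $\bZ_k'$ likewise from the second.
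\STATE Set $\bR_1=\bI$ and $\bR_{2k_*}=\bm0$. For $2\le k\le k_*$, let $\bR_k$ be the orthogonal projector onto $\operatorname{range}(\bR_{k/2})\cap\{\bpi\le1/k\}\cap\{\bZ_k\le2/k\}$.
\STATE $\cB_k(\bX)=\bR_k\bX\bR_k-\bR_{2k}\bX\bR_{2k}$,\quad $\mathcal C_k=\{\cB_k(\bX):\bm0\preceq\bX\preceq\frac3k\bI,\ \Tr\bX\le1\}$
\STATE $\bpi\leftarrow\Pi_{\D_d}\bigl(\sum_k\Pi_{\mathcal C_k}(\bZ_k')\bigr)$
\ENDFOR
\ENSURE $\rh=\bpi$.
\end{algorithmic}
\end{algorithm}

\subsection{Recovery guarantees}
Each stage contracts the error of its pilot, up to the statistical error of its own batches.

\begin{lemma}\label{lem:contract}
There are absolute constants $c_0\in(0,1)$ and $C_5$ such that, for all fixed $\rs,\bpi\in\D_d$ and all $m\ge d/c_0$, one stage of \Cref{alg:ms} returns a state $\bpi^+$ with
\[
\Ee\norm{\bpi^+-\rs}_\F^2\le\frac14\norm{\bpi-\rs}_\F^2+C_5\frac dm .
\]
\end{lemma}

\begin{theorem}\label{thm:frob}
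With this $c_0$, \Cref{alg:ms} uses at most $N$ copies and at most $d^2N$ one-bit responses. There is an absolute constant $C_6$ such that, for every $N\ge1$ and every state $\rs$,
\[
\Ee\norm{\rh-\rs}_\F^2\le C_6\frac dN,\qquad
\Ee\norm{\rh-\rs}_*^2\le4C_6\frac{\rank(\rs)\,d}N .
\]
\end{theorem}

The proofs are in \Cref{sec:pf-contract,sec:pf-frob}. The Frobenius rate is the one obtained by O'Donnell and Wright \cite{ow} for Keyl's measurement. For $N\ge d$, no measurement improves its order, even on pure states \cite{ssw,nz}.

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of \Cref{lem:quant}}\label{sec:pf-quant}
\begin{proof}
To bound the sensitivity, it suffices to show that the curve $x\mapsto(\sqrt{p_j(x)})_j$ is continuous and piecewise smooth with squared speed at most $\Lambda$. For $Q^{\rm bit}$, the mean is $x$ and the squared speed is $1/(4(4-x^2))\le1/12$.

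For SplineQuant, we have $h_j=\sqrt\nu\int_{j\tau}^{(j+1)\tau}\cosh y\,dy$ and $\cosh y\le e^{|y-y'|}\cosh y'$. Hence, for $x\in[t_j,t_{j+1}]$,
\[
e^{-1}\le h_{j\pm1}/h_j\le e,\qquad \tau\sqrt\nu\le h_j\le e\tau\sqrt{x^2+\nu}.
\]
Thus $\alpha_\pm:=h_j/(h_j+h_{j\pm1})\le3/4$, and $p_j\ge1/4$ on this cell. Since $q_{j\pm1}-q_j=\pm(h_j+h_{j\pm1})/2$, the mean is $q_j+\frac{h_j}2\bigl(u^2-(1-u)^2\bigr)=x$.

At $x=t_{j+1}$, the formulas \eqref{eq:spline} for both adjacent cells give $(p_j,p_{j+1})=(h_{j+1},h_j)/(h_j+h_{j+1})$. The curve is therefore continuous. Inside the cell, its squared speed is
\[
\frac1{h_j^2}\left[\alpha_++\alpha_-+\frac{(\alpha_+u-\alpha_-(1-u))^2}{p_j}\right]
\le\frac1{h_j^2}\Bigl(\frac32+\frac94\Bigr)\le\frac4{\tau^2\nu}.
\]
The rounding error is at most $(1+e/2)h_j$, which gives \eqref{eq:round}. Finally, $2\lceil\tau^{-1}\arsinh(\nu^{-1/2})\rceil$ cells cover $[-1,1]$, and one more level is needed at each end.
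\end{proof}

\subsection{Proof of \Cref{thm:drift}}\label{sec:pf-drift}
\begin{proof}
Attach to each copy a reference system $\mathbb C^d$ that is never measured, so that each pair starts in a pure state $\bm\psi$. We identify vectors in $\mathbb C^d\otimes\mathbb C^d$ with matrices and choose $\bm\psi$ corresponding to $\rs^{1/2}$. The system and reference marginals of $\bPsi=\bm\psi\bm\psi^\dagger$ are then $\rs$ and $\rs^\top$.

All Kraus operators commute with permutations of the pairs, so every conditional state is permutation invariant. Together with $\sum_jq_jp_j(\overline\bP)=\overline\bP$, this proves (i).

\emph{Step 1: one round.} Let $\bm\Omega$ be any state of the $N$ pairs, with first marginal $\bom$. Let $\bom'$ be the first marginal after one round at setting $\bP$, averaged over the outcome. Write $\bm\Gamma_u$ for the spectral projectors of $\frac1N\sum_{i\ge2}\bP^{(i)}$, and put $\bom_u=\Tr_{2,\dots,N}(\bm\Gamma_u\bm\Omega\bm\Gamma_u)$. Then $\bom_u\succeq\bm0$ and $\sum_u\bom_u=\bom$. The Kraus operators are
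\[
\sqrt{p_j(\overline\bP)}=\sum_{u,\pm}\sqrt{p_j(u\pm1/N)}\;\frac{\bI\pm\bP}2\otimes\bm\Gamma_u .
\]
The partial trace removes all terms involving two different values of $u$. Within each $\bom_u$, the diagonal blocks with respect to $\bP$ are unchanged, and the off-diagonal blocks are multiplied by
\[
\sum_j\sqrt{p_j(u+1/N)\,p_j(u-1/N)}=:1-2\theta_u .
\]
Here $4\theta_u=\sum_j\bigl(\sqrt{p_j(u+1/N)}-\sqrt{p_j(u-1/N)}\bigr)^2$, so $0\le\theta_u\le\theta:=\Lambda/N^2$. Consequently $\bom'=\sum_u[(1-\theta_u)\bom_u+\theta_u\bP\bom_u\bP]$, and
\begin{equation}\label{eq:one-round}
(1-\theta)\bom\preceq\bom'\preceq\bom+\theta\bP\bom\bP .
\end{equation}

\emph{Step 2: iteration.} Let $\widetilde\bom_t$ be the conditional state of the first pair after $t$ rounds. Its system marginal is $\brho_t$. Since $\bP_t$ is independent of the earlier rounds, \eqref{eq:one-round} applies to the batch state averaged over those rounds. The reference marginal of $\Ee\widetilde\bom_t$ is always $\rs^\top$. By induction and \eqref{eq:pauli}, for $t\le T$,
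\begin{equation}\label{eq:sandwich}
(1-\gamma)\bPsi\preceq\Ee\widetilde\bom_t\preceq\bPsi+\gamma\bm\Theta,
\qquad \bm\Theta=\frac{\bI}d\otimes\rs^\top .
\end{equation}
The lower bound holds for every $\mu$ and is trivial if $\gamma\ge1$. The upper bound holds for uniform $\mu$.

Put $\overline\bom=\frac1T\sum_{t<T}\widetilde\bom_t$ and $a=1-\bm\psi^\dagger\overline\bom\bm\psi\in[0,1]$, so that $\Ee a\le\gamma$. The Fuchs--van de Graaf inequality gives $\norm{\rb-\rs}_*\le\norm{\overline\bom-\bPsi}_*\le2\sqrt a$. If $\bU$ projects onto the kernel of $\rs$, then $\bU\otimes\bI\preceq\bI-\bPsi$. Hence $\sum_{j>r}\lambda_j(\rb)\le\Tr(\bU\rb)\le a$. Taking the system marginal of the lower bound in \eqref{eq:sandwich} completes (ii).

\emph{Step 3: structure of the drift.} Let $\bPsi^\perp=\bI-\bPsi$, $\bm v=\bPsi^\perp\overline\bom\bm\psi$ and $\bm\Xi=\bPsi^\perp\overline\bom\bPsi^\perp$. Then
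\[
\overline\bom-\bPsi=-a\bPsi+\bm v\bm\psi^\dagger+\bm\psi\bm v^\dagger+\bm\Xi,
\qquad
\bm v\bm v^\dagger\preceq\bPsi^\perp\overline\bom^2\bPsi^\perp\preceq\bm\Xi .
\]
By \eqref{eq:sandwich} and $\norm{\bm\Theta}_\op\le1/d$,
\begin{equation}\label{eq:xi}
\Ee\bm\Xi\preceq\gamma\bPsi^\perp\bm\Theta\bPsi^\perp
\preceq2\gamma(\bm\Theta+\bPsi\bm\Theta\bPsi)\preceq2\gamma(\bm\Theta+\bPsi/d).
\end{equation}
Let $\bV$ be the matrix corresponding to $\bm v$, let $\bS$ be the system marginal of $\bm\Xi$, and put
\[
\bF=-a\rs+\bV\rs^{1/2}+\rs^{1/2}\bV^\dagger .
\]
Then $\rb-\rs=\bF+\bS$. The system marginal of \eqref{eq:xi} gives $\Ee\bS\preceq4\gamma\bI/d$. The reference marginal of $\bm v\bm v^\dagger$ is $(\bV^\dagger\bV)^\top$, so the reference marginal of \eqref{eq:xi} gives $\Ee\bV^\dagger\bV\preceq4\gamma\rs$. Hence $\Ee\norm{\bV\rs^{1/2}\bW}_\F^2\le4\gamma\norm{\rs\bW}_\F^2$. Since $\Ee a^2\le\gamma$ and
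\[
\norm{\bW\bF\bW}_\F\le a\norm{\rs\bW}_\F+2\norm{\bV\rs^{1/2}\bW}_\F,
\]
Minkowski's inequality proves (iii).
\end{proof}

\subsection{Proof of \Cref{thm:single}}\label{sec:pf-single}

Let $\A(\bX)=\sqrt{d/M}\,(\Tr(\bP_i\bX))_{i\le M}$. We say that $\A$ is a $\delta$-isometry if $\bigl|\norm{\A\bX}_2^2-\norm\bX_\F^2\bigr|\le\delta\norm\bX_\F^2$ for all Hermitian $\bX$ of rank at most $4r$. We use Liu's theorem in the form recorded in \cite{chy}.

\begin{lemma}[{\cite[Theorem~2.1]{liu}}]\label{lem:rip}
There is an absolute constant $c$ such that, for $\delta,\eta\in(0,1)$ and $M\ge c\,\delta^{-2}rd\log^6(2d)\log(2/\eta)$ independent uniform settings, $\A$ is a $\delta$-isometry with probability at least $1-\eta$.
\end{lemma}

By polarization, a $\delta$-isometry satisfies
\begin{equation}\label{eq:polar}
\norm{\A^*\A\bX-\bX}_{(2r)}\le\delta\norm\bX_\F
\qquad\text{whenever }\rank\bX\le2r .
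\end{equation}
The following deterministic estimate is standard. We will apply it at a random point $\brho'$.

\begin{lemma}\label{lem:ls}
If $\A$ is a $\frac14$-isometry, then every least-squares estimate and every $\brho'\in\D_r$ satisfy
$\norm{\rh-\brho'}_\F\le4\norm{\nabla\Ls(\brho')}_{(2r)}+2/N$.
\end{lemma}
\begin{proof}
Put $g=\norm{\nabla\Ls(\brho')}_{(2r)}$. For a global minimizer and $\bD=\rh-\brho'$, we have
\[
0\ge\Ls(\rh)-\Ls(\brho')=\tfrac12\norm{\A\bD}_2^2+\ip{\nabla\Ls(\brho')}{\bD}\ge\tfrac14\norm\bD_\F^2-g\norm\bD_\F .
\]
For a step $\bX\mapsto\bX^+$ of \eqref{eq:pgd}, let $\bZ=\bX-\nabla\Ls(\bX)$. Expanding $\norm{\bX^+-\bZ}_\F\le\norm{\brho'-\bZ}_\F$ and using \eqref{eq:polar} gives
\[
\norm{\bX^+-\brho'}_\F\le2\norm{\bZ-\brho'}_{(2r)}\le\tfrac12\norm{\bX-\brho'}_\F+2g .
\]
The claim follows by iteration, since the initial distance is at most $\sqrt2$.
\end{proof}

In this subsection and the next, put $w=\sum_{j>r}\lambda_j(\rb)\in[0,1]$. Obtain $\brho'\in\D_r$ from $\rb$ by adding $w/r$ to each of its $r$ largest eigenvalues and deleting the others. The deleted eigenvalues are at most $(1-w)/r$, so
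\begin{equation}\label{eq:trunc}
\norm{\rb-\brho'}_*=2w,\qquad
\norm{\rb-\brho'}_\F^2\le\frac{w^2}r+\frac{w(1-w)}r=\frac wr .
\end{equation}
Since $\rank(\rh-\brho')\le2r$, \Cref{lem:ls} and the triangle inequality give, for a $\frac14$-isometry,
\begin{equation}\label{eq:master}
\norm{\rh-\rs}_*^2\lesssim r\norm{\nabla\Ls(\brho')}_{(2r)}^2+\frac r{N^2}+w+\norm{\rb-\rs}_*^2 .
\end{equation}

To separate the rounding noise, we generate a run by the following classical procedure. In round $t$, draw $\bP_t$, then draw $x_t$ from the spectral distribution of $\overline\bP_t$ in the current conditional state, and then draw $Y_t$ as $Q(x_t)$. Update the conditional state using only $(\bP_t,Y_t)$. This reproduces the joint law of the settings and responses; no measurement of $x_t$ takes place. Let $\cF_t$ be generated by $(\bP_s,x_s,Y_s)_{s\le t}$. The next lemma shows that the second-moment identity on which HyperQuant is based remains exact under reuse.

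\begin{lemma}\label{lem:moments}
In the setting of \Cref{thm:drift} with uniform $\mu$, for every $t\le T$,
\[
\Ee x_t^2=\frac1N+\Bigl(1-\frac1N\Bigr)\frac{\Tr(\rs^2)}d,\qquad
\Ee\bigl(x_t-\Tr(\bP_t\rs)\bigr)^2\le\frac1N+\frac{2\gamma\Tr(\rs^2)}d .
\]
Moreover, $\Ee\norm{\rb-\rs}_\F^2\le d/N+2\gamma\Tr(\rs^2)$.
\end{lemma}
\begin{proof}
By \eqref{eq:pauli},
\[
\Ee_{\bP}\overline\bP^2=\frac1N\bI+\frac1{dN^2}\sum_{i\ne j}\mathrm{SWAP}_{ij}.
\]
Each swap commutes with all Kraus operators. Its expectation in the averaged batch state therefore keeps its initial value $\Tr(\rs^2)$, which gives the identity. By \Cref{thm:drift}(ii),
\[
\Ee[x_t\Tr(\bP_t\rs)]=\frac1d\Tr(\rs\,\Ee\brho_{t-1})\ge\frac{1-\gamma}d\Tr(\rs^2).
\]
Expanding the square gives the second claim. Conditional Jensen's inequality yields
$\Ee\norm{\brho_{t-1}-\rs}_\F^2\le d\,\Ee(x_t-\Tr(\bP_t\rs))^2$, and the last claim follows by convexity.
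\end{proof}

\begin{proof}[Proof of \Cref{thm:single}]
Note that $r\beta\ge1$. Let $\mathcal R$ be the event that $\A$ is a $\delta$-isometry for $\delta=1/(4\sqrt{r\beta})$. By \Cref{lem:rip}, it has probability at least $1-d^{-10}$ when $C_1$ is large. By \Cref{lem:quant} and \eqref{eq:params}, we may take $\Lambda=4/\sigma^2$ and $\gamma=4rd/N$.

Define
\[
\zeta_t=(Y_t-x_t)\bm1\{x_t^2\le\nu\},\qquad \xi_t=Y_t-\Tr(\bP_t\rs)-\zeta_t .
\]
Given $(\cF_{t-1},\bP_t,x_t)$, the variable $Y_t-x_t$ has mean zero. Hence $\Ee[d\,\xi_t\bP_t\mid\cF_{t-1}]=\brho_{t-1}-\rs$ by \eqref{eq:pauli}. It follows that $-\nabla\Ls(\rs)=\rb-\rs+\bE_1+\bE_2$, where
\[
\bE_1=\frac dM\sum_t\zeta_t\bP_t,\qquad
\bE_2=\frac dM\sum_t\bigl(\xi_t\bP_t-\Ee[\xi_t\bP_t\mid\cF_{t-1}]\bigr).
\]

\emph{Step 1: the term $\bE_1$.} We use the net argument of Cand\`es and Plan \cite{cp}. Condition on all settings, and suppose that $\mathcal R$ holds. The $\zeta_t$ remain martingale differences, and $|\zeta_t|\le10\sigma$ by \eqref{eq:round}. For a unit vector $\bu$, the isometry gives $\sum_t(\bu^\dagger\bP_t\bu)^2\le2M/d$. By Azuma's inequality,
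\[
\Prr\bigl(|\bu^\dagger\bE_1\bu|>s\bigr)\le2\exp\Bigl(-\frac{Ms^2}{400d\sigma^2}\Bigr).
\]
The unit sphere of $\mathbb C^d$ has a $\frac14$-net with at most $9^{2d}$ points, and $\norm{\bE_1}_\op$ is at most twice the maximum of $|\bu^\dagger\bE_1\bu|$ over this net. A union bound and integration give
\[
\Ee\bigl[\norm{\bE_1}_\op^2\bm1_{\mathcal R}\bigr]\lesssim\frac{d^2\sigma^2}M=\frac d{rN}.
\]

\emph{Step 2: the term $\bE_2$.} Here we do not condition on the settings. Since $N\ge rd\ge d/\beta$, \Cref{lem:moments} gives $\Ee x_t^2\le2\beta/d$. Together with \eqref{eq:round}, it also gives
\[
\Ee\xi_t^2\le\frac1N+\frac{2\gamma\beta}d+98\tau^2\Ee x_t^2
\le\frac{9r\beta}N+\frac{196\,\sigma^2}{\log d}\lesssim\frac{\sigma^2}{\log d}.
\]
The last step uses $r\beta/N=\sigma^2\beta r^2d/M$ and the assumption on $M$.

For $p\ge2$, the Schatten $p$-norm satisfies \cite{bcl}
\[
\tfrac12\bigl(\norm{\bX+\bZ}_p^2+\norm{\bX-\bZ}_p^2\bigr)\le\norm\bX_p^2+(p-1)\norm\bZ_p^2 .
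\]
If $\bV'$ is an independent copy of a random matrix $\bV$, then $\bV-\bV'$ is symmetric. Thus, for fixed $\bX$,
\[
\Ee\norm{\bX+\bV-\Ee\bV}_p^2\le\Ee\norm{\bX+\bV-\bV'}_p^2\le\norm\bX_p^2+4(p-1)\Ee\norm\bV_p^2 .
\]
Apply this conditionally in each round with $p=2+\log d$, for which $\norm{\bP_t}_p\le e$. We obtain
\[
\Ee\norm{\bE_2}_\op^2\lesssim\frac{d^2\log d}{M^2}\sum_t\Ee\xi_t^2\lesssim\frac d{rN}.
\]

\emph{Step 3: the gradient at $\brho'$.} Since $\Ls$ is quadratic,
\[
-\nabla\Ls(\brho')=\bE_1+\bE_2+(\rb-\brho')+\bigl[(\brho'-\rs)-\A^*\A(\brho'-\rs)\bigr].
\]
By \eqref{eq:trunc} and \Cref{thm:drift}(ii), $\Ee\norm{\rb-\brho'}_\F^2\le4d/N$. With \Cref{lem:moments}, this gives $\Ee\norm{\brho'-\rs}_\F^2\lesssim r\beta d/N$. Using \eqref{eq:polar} for the bracket and $\norm\cdot_{(2r)}\le\sqrt{2r}\norm\cdot_\op$ for the first two terms, we find
\[
\Ee\bigl[\norm{\nabla\Ls(\brho')}_{(2r)}^2\bm1_{\mathcal R}\bigr]
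\lesssim r\cdot\frac d{rN}+\frac dN+\delta^2\frac{r\beta d}N\lesssim\frac dN .
\]
Substitute this bound and \Cref{thm:drift}(ii) into \eqref{eq:master}, and divide by $\Prr(\mathcal R)\ge1/2$.
\end{proof}

\subsection{Proof of \Cref{thm:revisit}}\label{sec:pf-revisit}

\begin{lemma}\label{lem:bit}
Consider a run with $Q^{\rm bit}$, and suppose that $\Ee_{\bP\sim\mu}(\bu^\dagger\bP\bu)^2\le2/d$ for all unit vectors $\bu$. Then $\bE=\frac dT\sum_{t\le T}(Y_t\bP_t-\Ee[Y_t\bP_t\mid\cF_{t-1}])$ satisfies
\[
\Prr(\norm\bE_\op>s)\le2\exp\Bigl(5d-\frac T{70d}\min\{s^2,s\}\Bigr),\qquad s>0.
\]
In particular, $\Ee\norm\bE_\op^2\lesssim d^2/T$ when $T\ge d^2$.
\end{lemma}
\begin{proof}
For fixed $\bu$, the martingale $\frac Td\bu^\dagger\bE\bu$ has increments bounded by $4$ and conditional variances at most $8/d$. By Freedman's inequality \cite{freedman}, its absolute value exceeds $z$ with probability at most $2\exp\bigl(-z^2/(16T/d+8z/3)\bigr)$. Take $z=Ts/(2d)$ and a union bound over a $\frac14$-net of size $9^{2d}\le e^{5d}$. Integrating the tail gives the moment bound.
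\end{proof}

\begin{proof}[Proof of \Cref{thm:revisit}]
By \Cref{lem:rip}, $\A$ is a $\frac14$-isometry with probability at least $1-d^{-10}$. Fix such settings, and let $\mu$ be their empirical distribution. \Cref{thm:drift} applies with $\gamma=rd/(12N)$. The isometry, applied to $\bu\bu^\dagger$, verifies the hypothesis of \Cref{lem:bit}. Also $T\ge d^2$.

We have $\frac dM\sum_i\widetilde Y_i\bP_i=\frac dT\sum_tY_t\bP_{i_t}$ and $\Ee[d\,Y_t\bP_{i_t}\mid\cF_{t-1}]=\A^*\A\brho_{t-1}$. Hence
\[
-\nabla\Ls(\brho')=\bE+\A^*\A(\rb-\brho').
\]
Split the spectrum of $\bX=\rb-\brho'$ into groups of $r$ eigenvalues by decreasing magnitude, giving $\bX=\sum_l\bX_l$. Then $\norm{\bX_{l+1}}_\F\le\norm{\bX_l}_*/\sqrt r$. By \eqref{eq:polar} and \eqref{eq:trunc},
\[
\norm{\A^*\A\bX}_{(2r)}\le2\sum_l\norm{\bX_l}_\F\le2\Bigl(\norm\bX_\F+\frac{\norm\bX_*}{\sqrt r}\Bigr)\le6\sqrt{\frac wr}.
\]
Therefore $\Ee\norm{\nabla\Ls(\brho')}_{(2r)}^2\lesssim rd^2/T+\gamma/r\lesssim d/N$. The result follows from \eqref{eq:master} and \Cref{thm:drift}(ii).
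\end{proof}

\subsection{Proof of \Cref{lem:contract}}\label{sec:pf-contract}
\begin{proof}
Assume $c_0\le1/700$. The implicit constants below do not depend on $c_0$, and sums over $j$ and $k$ run over powers of two up to $k_*$. Put $\eta=d/m$ and $e_0=\norm{\bpi-\rs}_\F$.

Apply \Cref{thm:drift} and \Cref{lem:bit} to the first $kdm$ rounds of the first run. Here $\gamma_k=k\eta/12$ and $k\eta\le c_0$. We obtain
\[
\bZ_k=\rb_k+\bE_k=\rs+\bF_k+\bS_k+\bE_k,\qquad \Ee\norm{\bE_k}_\op^2\lesssim\eta/k .
\]
Primes denote the corresponding objects for the second run, which is independent of the first. The projectors $\bR_k$ are nested, so the maps $\cB_k$ are mutually orthogonal projections that sum to the identity.

\emph{Step 1: the main part of the drift.} Let $\bW_k$ project onto $\{\bpi\le1/k\}$, so that $\bR_k\preceq\bW_k$. Put $f_k=\norm{\bW_k\bF_k\bW_k}_\F$ and $f_k'=\norm{\bW_k\bF_k'\bW_k}_\F$. Summing over the nonzero eigenvalues $\lambda$ of $\bpi$ gives
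\[
\sum_kk\norm{\bpi\bW_k}_\F^2=\sum_\lambda\lambda^2\sum_{k\le1/\lambda}k\le2 .
\]
By \Cref{thm:drift}(iii) and $\norm{\rs\bW_k}_\F\le\norm{\bpi\bW_k}_\F+e_0$,
\begin{equation}\label{eq:fsum}
\sum_k\Ee(f_k^2+f_k'^2)\lesssim\eta\sum_kk\bigl(\norm{\bpi\bW_k}_\F^2+e_0^2\bigr)\lesssim\eta+c_0e_0^2 .
\end{equation}

\emph{Step 2: approximate feasibility.} Let $\mathcal G$ be the event that $\norm{\bE_k}_\op\le1/k$ for all $k$. Since $m/k\ge700d$ and $k_*\le d$, \Cref{lem:bit} gives
\begin{equation}\label{eq:bad}
\Prr(\mathcal G^c)\le\sum_k2e^{-m/(140k)}\lesssim\sum_k\frac km\lesssim\eta .
\end{equation}
On $\mathcal G$ and for $k\ge2$, we have $\bR_k\bZ_k\bR_k\preceq\frac2k\bI$ and $\bS_k\succeq\bm0$. Hence
\[
\bR_k\rs\bR_k\preceq\tfrac3k\bI-\bR_k\bF_k\bR_k .
\]
Let $\bm H_k$ be $\bR_k\rs\bR_k$ with its eigenvalues capped at $3/k$. Weyl's monotonicity theorem gives $\norm{\bR_k\rs\bR_k-\bm H_k}_\F\le f_k$, and this is trivial for $k=1$. Thus $\bX_k=\cB_k(\bm H_k)$ satisfies
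\begin{equation}\label{eq:feasible}
\bX_k\in\mathcal C_k,\qquad \norm{\bX_k-\cB_k(\rs)}_\F\le f_k .
\end{equation}

\emph{Step 3: block sizes.} Let $n_k=d-\rank\bR_k$, and let $\#(\bX,a)$ count the eigenvalues of $\bX$ above $a$. On $\mathcal G$ we have $\#(\bZ_j,2/j)\le\#(\rb_j,1/j)$. Since $\bpi$ and $\rb_j$ are states, for $k\le k_*$,
\begin{equation}\label{eq:nk}
n_k\le\sum_{j\le k}\bigl[\#(\bpi,1/j)+\#(\rb_j,1/j)\bigr]\le4k .
\end{equation}
The inequality $\sum_i|\lambda_i(\rb_j)-\lambda_i(\rs)|\le\norm{\rb_j-\rs}_*$ gives
\[
\#(\rb_j,1/j)\le\#\bigl(\rs,1/(2j)\bigr)+2j\norm{\rb_j-\rs}_* .
\]
Summing a geometric series for each eigenvalue shows that $\sum_jj^{-1}\#(\bpi,1/j)\le2$ and $\sum_jj^{-1}\#(\rs,1/(2j))\le4$. By \Cref{thm:drift}(ii), it follows that
\begin{equation}\label{eq:nsum}
\Ee\Bigl[\bm1_{\mathcal G}\sum_k\frac{n_k}k\Bigr]\lesssim1+\sum_j\sqrt{\gamma_j}\lesssim1 .
\end{equation}

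\emph{Step 4: block errors.} Fix an outcome of the first run in $\mathcal G$, and write $\Ee'$ for expectation over the second run. Put $\bD_k=\Pi_{\mathcal C_k}(\bZ_k')-\bX_k$. This matrix lies in the range of $\cB_k$, and $\norm{\bD_k}_\op\le6/k$. Convexity of $\mathcal C_k$ gives $\norm{\bD_k}_\F^2\le\ip{\bZ_k'-\bX_k}{\bD_k}$. By \eqref{eq:feasible},
\begin{equation}\label{eq:block}
\norm{\bD_k}_\F^2\le\bigl(f_k+f_k'+\norm{\cB_k(\bE_k')}_\F\bigr)\norm{\bD_k}_\F+\frac6k\norm{\cB_k(\bS_k')}_* .
\end{equation}
Let $\bU_k=\bR_k-\bR_{2k}$, and let $u_k$ be its rank. Since $\cB_k(\bX)=\bU_k\bX\bR_k+\bR_{2k}\bX\bU_k$, we have
\[
\norm{\cB_k(\bE_k')}_\F^2\le2u_k\norm{\bE_k'}_\op^2,\qquad
\norm{\cB_k(\bS_k')}_*\le2\sqrt{\Tr(\bU_k\bS_k')\,\Tr\bS_k'} .
\]
The projector $\bU_k$ does not depend on the second run. \Cref{thm:drift}(iii) and the Cauchy--Schwarz inequality therefore give $\Ee'\norm{\cB_k(\bS_k')}_*\le8\gamma_k\sqrt{u_k/d}$. With \eqref{eq:block}, this yields
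\begin{equation}\label{eq:block2}
\Ee'\norm{\bD_k}_\F^2\lesssim f_k^2+\Ee'f_k'^2+\eta\Bigl(\frac{u_k}k+\sqrt{\frac{u_k}d}\Bigr).
\end{equation}
For $k<k_*$ we have $u_k\le n_{2k}$. By \eqref{eq:nk}, \eqref{eq:nsum} and $k_*\le d$, the sum of the last term of \eqref{eq:block2} over these $k$ has expectation $\cO(\eta)$ on $\mathcal G$.

It remains to treat $k=k_*$. If $k_*=d$, the last term of \eqref{eq:block2} is at most $2\eta$. Otherwise $k_*>c_0/(2\eta)$. The elements of $\mathcal C_{k_*}$ are positive semidefinite, with trace at most $1$ and norm at most $3/k_*$. In this case we use directly $\norm{\bD_{k_*}}_\F^2\le6/k_*\le12\eta/c_0$.

\emph{Step 5: summation.} The map $\Pi_{\D_d}$ is nonexpansive and the blocks are orthogonal. On $\mathcal G$, we thus have $\norm{\bpi^+-\rs}_\F^2\le2\sum_k(\norm{\bD_k}_\F^2+f_k^2)$. Outside $\mathcal G$, the squared error is at most $2$. Combining \eqref{eq:fsum}, \eqref{eq:bad} and Step~4 gives
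\[
\Ee\norm{\bpi^+-\rs}_\F^2\le C\bigl(c_0e_0^2+\eta/c_0\bigr),
\]
with $C$ independent of $c_0$. Choose $c_0=\min\{1/700,1/(4C)\}$.
\end{proof}

\subsection{Proof of \Cref{thm:frob}}\label{sec:pf-frob}
\begin{proof}
The batch sizes are distinct powers of two not exceeding $N/4$. The algorithm therefore uses $\sum_m2m\le N$ copies and at most $\sum_m2d^2m\le d^2N$ responses. If there is no stage, then $N<8d/c_0$, and the trivial bound $2$ on the squared error suffices.

Otherwise, enlarge $C_5$ so that $C_5\ge2/c_0$. We claim that the mean squared error after the stage with batch size $m$ is at most $2C_5d/m$. In the first stage $m<2d/c_0$, so $C_5d/m\ge1$ and the claim follows from \Cref{lem:contract}. In a later stage, the pilot is independent of the new batches. The lemma and the induction hypothesis then give the bound
\[
\frac14\cdot\frac{2C_5d}{m/2}+\frac{C_5d}m=\frac{2C_5d}m .
\]
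The last batch size exceeds $N/8$, which proves the Frobenius estimate.

Finally, $\rh-\rs$ has trace zero and at most $\rank\rs$ negative eigenvalues. Hence $\norm{\rh-\rs}_*\le2\sqrt{\rank\rs}\,\norm{\rh-\rs}_\F$.
\end{proof}

\section{Conclusion}
When a finite-bit Pauli response is measured without extracting the information that quantization would discard, the batch can be reused. With a smooth mean-preserving quantizer, this change makes Pauli least squares sample-optimal in trace norm. A multiscale decoder is optimal in Frobenius norm as well.

These guarantees assume that a whole batch can be stored and processed coherently without noise. They are mean-square bounds, and we have not tested them numerically. We do not know whether the unsmoothed rounding rule of HyperQuant attains the same copy complexity, or whether coherent Pauli responses attain the optimal rate in infidelity.

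\end{document}
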